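# THE PRICE OF CERTIFIED SWITCHING IN SEQUENTIAL PREDICTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator who replaces a deployed model is expected to show significant evidence that the replacement was better. A no-regret learner acts on advantages far too small to be significant. Existing controllers reconcile the two demands only when one model leads by a detectable margin. We show that no margin is needed. One controller over $K$ pipelines certifies all its switches at family-wise level $\alpha$. On every exogenous loss process, and for every $S$ at once, its regret against sequences with $S$ switches is $O(\sqrt{(S+1)T\ln K\,\ln(T/\alpha)})$. A lower bound matches this up to constants whenever $\alpha/(S+1)$ is polynomially small in $T$. We also settle the open case of unstable gap profiles. For polynomially small $\alpha$, a regime with gap $G$ costs $\Theta((\Lambda+\sqrt\Lambda\ln K)/G)$, where $\Lambda\asymp\ln(KT/\alpha)$. For large libraries this exceeds the cost under stable gaps. Finally, the freedom to choose the evidence window is essential: certifying over the incumbent's whole tenure forces regret $\Omega(T^{2/3})$.

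## 1 INTRODUCTION

Many prediction services run one pipeline live and evaluate the others in shadow. The live pipeline is replaced when a test shows that a challenger has outperformed it. This practice makes each change auditable, but it gives no guarantee on cumulative loss. Online learning gives that guarantee, but it changes pipelines without testing anything.

The deployment risk control framework (Anonymous, 2027; DRC below) states the conflict precisely. Its Hedge meta-policy has low regret and uncertified switches. Its gate-confirmed leader has certified switches, but tracks the best pipeline only when that pipeline leads all others by a detectable margin at every step. For two pipelines, DRC proves a lower bound of order $\sqrt{T\ln(1/\alpha)}$. It gives no certified upper bound without a margin. It also leaves open whether drifting gaps are harder than stable ones, and how to bound the number of interventions for a general library.

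Putting a gate in front of a standard learner does not obviously work. A lazy learner with rate $\eta$ makes about $\eta T$ proposals. Each can wait about $1/\eta$ rounds at the gate while the incumbent loses an insignificant $\eta^{-1/2}$. This accounting gives $1/\eta+T\sqrt\eta$, which is at best $T^{2/3}$.

**This paper.** The main finding is that *certification multiplies the optimal regret by the square root of a logarithm, and requires no assumption on how the losses are generated beyond exogeneity*. The controller follows a perturbed leader, but moves only when the incumbent's deficit becomes significant. The key observation is that the time scale on which the gate can fire does not depend on the incumbent's own perturbation. A slow gate is then more likely to be holding up a switch, but costs proportionally less per round, and the two effects cancel.

There are three contributions. (i) *The price:* upper and lower bounds on certified regret for arbitrary losses (Theorem A). (ii) *Gaps and activity:* the optimal cost per regime without a stability condition, attained with the optimal $O(\ln K)$ switches per regime (Theorem 3.2). (iii) *Scope:* a failure boundary for whole-tenure certificates (Theorem 3.3), and a controller that also holds a risk budget on every served trajectory (Corollary 4.1).

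### 1.1 Related work

Four strands are relevant. *Certified model replacement* (Feng et al., 2021; Guo, 2026) controls erroneous adoptions, and Choe & Ramdas (2024) test average conditional loss differences sequentially. Foster & Young (2003) study players who revise their beliefs when a test rejects. The closest regret results are those in Appendix G of DRC.

*Learning with restricted switching* (Geulen et al., 2010; Altschuler & Talwar, 2018; Daniely & Mansour, 2019; Nakamura et al., 2026) imposes a fee, a budget or a dwell time. A certificate is different because the data decide which switches are allowed, and the wait may last the whole horizon.

*Perturbed leaders and tracking* supply our base learner. It combines exponential perturbations (Kalai & Vempala, 2005) with the work function of a uniform task system (Borodin et al., 1992; Blum & Burch, 2000), against the benchmark of Herbster & Warmuth (1998). Speeding up a learner as evidence for switching accumulates appears, for bandits, in Zhang (2026).

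*Elimination methods* supply the ingredients of Theorem 3.2: randomized marking (Fiat et al., 1991) and restarts once every arm has been significantly beaten (Suk & Kpotufe, 2022). Luo & Schapire (2015) give gap-dependent tracking without certificates. Our lower bounds add certification to the halving construction of Ben-David et al. (2009).

## 2 THE CERTIFIED SWITCHING PROCESS

### 2.1 Protocol

There are $K\ge2$ pipelines and $T\ge2$ rounds. The losses $\ell_t\in[0,1]^K$ form an arbitrary process adapted to $(\mathcal F_t)$, with conditional means $\mu_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}]$. The controller starts with $I_1=1$. In round $t$ it serves the *incumbent* $I_t$, observes $\ell_t$, and chooses $I_{t+1}$. A *tenure* is a maximal run of rounds with one incumbent.

For $0\le S<T$, the regret is
$$\mathrm{Reg}_S=\mathbb E\Big[\sum_t\ell_t(I_t)-\min_\sigma\sum_t\ell_t(\sigma_t)\Big],$$
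where $\sigma$ ranges over sequences with at most $S$ switches. The letters $c,C$ denote positive universal constants.

For a window of rounds $(s,t]$, put $\Delta_{s,t}(i,j)=\sum_{s<r\le t}(\ell_r(i)-\ell_r(j))$. Let $\bar\Delta_{s,t}(i,j)$ be the same sum with $\mu$ in place of $\ell$. The Azuma–Hoeffding inequality gives, for $x\ge0$,
$$\mathbb P\big(\Delta_{s,t}(i,j)-\bar\Delta_{s,t}(i,j)\ge x\mid\mathcal F_s\big)\le e^{-x^2/(2(t-s))}.\tag{1}$$

### 2.2 Axioms

**Axiom 2.1 (Exogeneity).** The controller's coins are independent of $\mathcal F_T$.

This is DRC's no-performativity assumption. It covers every deterministic loss sequence, and it lets us also condition on the coins in (1).

**Axiom 2.2 (Certified switches).** A switch from $i$ to $j$ after round $t$ cites a window $(s,t]$ inside the current tenure. The switch is *false* if $\bar\Delta_{s,t}(i,j)\le0$. A controller is *$\alpha$-certified* if, for every loss process, the probability of any false switch is at most $\alpha$.

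Our lower bounds need less. Call a switch *baseless* if $\mu_r(i)\le\mu_r(j)$ in every round of the tenure. A controller is *weakly $\alpha$-certified* if, for every process, the probability of any baseless switch is at most $\alpha$. A baseless switch is false whichever window it cites. The fixed-incumbent certificate of DRC (Theorem G.3(a) there) lies between the two notions. Throughout, $0<\alpha\le1/8$.

## 3 THE PRICE, AND THE CONTROLLER THAT ATTAINS IT

### 3.1 The price of certification

**Theorem A (Certified regret).**

**(I) Achievability.** *There is an $\alpha$-certified controller, depending only on $(K,T,\alpha)$, such that for every loss process and every $S$,*
$$\mathrm{Reg}_S\le C\sqrt{(S+1)\,T\,\ln K\,\ln(T/\alpha)}.$$

**(II) Necessity.** *For every $S$ and every weakly $\alpha$-certified controller, some loss process has*
$$\mathrm{Reg}_S\ge c\min\Big\{T,\ \sqrt{(S+1)\,T\,\ln K\,\ln((S+1)/\alpha)}\Big\}.$$

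In words, a controller that acts only on significant evidence can be no-regret on every sequence. If $\alpha/(S+1)\le T^{-a}$ for a fixed $a>0$, the two parts determine the minimax regret up to constants, under either notion of certificate. The cost of searching the library, $\ln K$, is *multiplied* by the cost of confidence.

*Proof sketch.* Part (I) follows from Theorem 3.1 and a randomized choice of time scale (Appendix B). For (II), the library is halved in successive phases. The advantage in each phase is slightly too small to certify, so an incumbent in the wrong half cannot be removed in time (Appendix C).

### 3.2 The gated perturbed leader

Fix an integer $W\ge1$, and set
$$\lambda=2\ln(2T^2/\alpha),\qquad h=\sqrt{\lambda W},\qquad D=h\ln(K+1).$$
Note that $\lambda>4$ and $D\ge h>2$. Draw $Z_1,\dots,Z_K$ independently from the exponential law of mean $h$ conditioned on $[0,D]$. Starting from $X_0=0$ and $m_0=0$, compute
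$$m_t=\min_k\{X_{t-1}(k)+\ell_t(k)\},\qquad X_t(j)=\min\{X_{t-1}(j)+\ell_t(j),\ m_t+3D\}.$$
By dynamic programming, $m_t$ is the least loss of a pipeline sequence on rounds $1,\dots,t$ when each switch costs $3D$.

Let $M_t=\min_j(X_t(j)-Z_j)$. The *leader* $J_t$ is the minimizer, which is almost surely unique. The *excess* of round $t$ is
$$y_t=\ell_t(I_t)-(M_t-M_{t-1}).$$
Round $t$ is *trailing* if $I_t\notin\{J_{t-1},J_t\}$.

> **Gated perturbed leader (GPL).** After round $t$, switch to $J_t$ if some window $(s,t]$ of at most $W$ rounds, all trailing, satisfies $\sum_{s<r\le t}y_r\ge\sqrt{\lambda(t-s)}$. Otherwise stay.

The switch cites a suffix of this window, specified in Appendix A.2.

**Theorem 3.1 (Gated perturbed leader).** *From any initial incumbent:*

**(a) Validity.** *GPL is $\alpha$-certified.*

**(b) Loss.** *For every fixed loss sequence and every $N\le T$,*
$$\mathbb E\sum_{t\le N}\ell_t(I_t)\le m_N+5D+454\,\lambda N/h.$$

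**(c) Activity.** *The expected number of switches is at most $1+4T/h$.*

To see why (b) holds, consider a wait of $n$ rounds that ends in a switch. It costs about $\sqrt{\lambda/n}$ per round. During the wait, the incumbent is within about $\sqrt{\lambda n}$ of the leader, which has probability about $\sqrt{\lambda n}/h$. The product is $\lambda/h$ for every $n$. Summing over scales would lose a logarithm. However, the losses and the other perturbations determine $n$ up to a factor of four, so only one scale counts.

### 3.3 Unstable gaps are strictly harder

A *regime structure* is a deterministic partition of time into intervals of lengths $n_1,\dots,n_{S+1}$, with pipelines $k_m$ and gaps $G_m\ge0$. It requires that almost surely
$$\mu_t(j)-\mu_t(k_m)\ge G_m\quad\text{for all }j\ne k_m\text{ and all }t\text{ in regime }m.$$
The gaps may otherwise drift freely. The *regime regret* is the expected loss in excess of serving $k_m$ throughout each regime $m$. Put $\Lambda=2\ln(K^2T^3/\alpha)$ and $\lambda_0=\ln(1/\alpha)$.

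**Theorem 3.2 (Price per regime).**

**(a)** *There is an $\alpha$-certified controller, depending only on $(K,T,\alpha)$, whose regime regret is at most*
$$C\sum_{m=1}^{S+1}\min\Big\{\sqrt{\Lambda n_m\ln K},\ \frac{\Lambda+\sqrt\Lambda\,\ln K}{G_m}\Big\}.$$
*It makes at most $2(S+1)(1+\ln K)$ switches in expectation.*

**(b)** *Let $\alpha\le10^{-4}$, $0<G\le1/(8\sqrt{\lambda_0})$ and $T\ge(S+1)(\lambda_0+\ln K)/G^2$. For every weakly $\alpha$-certified controller, some process with $S+1$ regimes of gap $G$ forces regime regret at least*
$$c(S+1)\frac{\lambda_0+\sqrt{\lambda_0}\,\ln K}{G}.$$

**(c)** *Let $T\ge(S+1)\log_2K$. A controller with regime regret at most $T/8$ on all processes with $S+1$ regimes makes at least $c(S+1)\ln K$ switches in expectation on one of them.*

Parts (a) and (b) match when $\alpha\le(KT)^{-a}$ for a fixed $a>0$. Suppose instead that each gap stays within a constant factor of a fixed level, as in DRC's level-stable class. Then a single regime costs only $O(\Lambda/G)$ (Remark D.2). For $K=T=1/\alpha$, stable gaps therefore cost $O(\ln K/G)$, while unstable gaps cost $\Theta((\ln K)^{3/2}/G)$. This answers DRC's question for the certificate used in its lower bound. Parts (a) and (c) give a general-library counterpart of its two-gate episode count.

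### 3.4 Failure boundaries

One might ask that the challenger have outperformed the incumbent over the entire tenure. That requirement changes the exponent.

**Theorem 3.3 (Whole-tenure certificates).** *Let $K=2$, $\alpha\le T^{-6}$, and let $T$ be large. If an $\alpha$-certified controller always cites the whole tenure, then $\mathrm{Reg}_0\ge cT^{2/3}$ on some process.*

At $\alpha=T^{-6}$, GPL achieves $O(\sqrt{T\ln T})$. The proof is in Appendix E.

## 4 THE SERVED TRAJECTORY

Suppose the pipelines output prediction sets. Assume each one holds a miscoverage budget $\beta\in(0,1)$ in shadow: its miss indicators satisfy $|\sum_{s\le t}(\mathrm{err}_s-\beta)|\le C_0$ on every trajectory. As in DRC, the controller may serve a set that always covers, or one that never covers, without changing the incumbent. These outputs also have losses in $[0,1]$.

**Corollary 4.1 (Budget, certificates and regret together).** *Put $f=(2C_0+2)/\min(\beta,1-\beta)$, and fix $S$ with $(S+1)\ln(K+1)\le T$. There is an $\alpha$-certified controller whose served balance $b_t=\sum_{s\le t}(\mathrm{err}_s-\beta)$ satisfies $|b_t|\le2C_0+2$ on every trajectory, and for which*
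$$\mathrm{Reg}_S\le C\sqrt{(\lambda+f)(S+1)T\ln K}+f.$$

*Proof.* Run GPL on the shadow losses. Whenever $|b_t|>2C_0+1$, serve the extreme set that moves the balance toward zero until $|b_t|\le1$. This keeps $|b_t|\le2C_0+2$, and each override lasts at most $f$ rounds.

Within one tenure, consecutive rounds without override move the balance by at most $2C_0$. Each override is therefore preceded by its own switch. By Theorem 3.1, the regret is at most
$$(3S+5)D+454\lambda T/h+f(1+4T/h).$$
Take $W=\lceil(\lambda+f)T/(\lambda(S+1)\ln(K+1))\rceil$. ∎

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** (i) For fixed $\alpha$ and $S$, the two parts of Theorem A differ by a factor $\sqrt{\ln T}$. (ii) The regret bounds hold in expectation and assume a known horizon, exogenous losses and immediate shadow feedback. (iii) A certificate concerns the cited window and makes no promise about later rounds. (iv) Theorems A and 3.2 use different controllers. (v) The lower bounds do not cover evidence carried across tenures, which DRC's multi-scale variants allow.

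**Conclusion.** Every model change in a deployment can be backed by a valid test while regret stays of order $\sqrt T$, up to logarithms. Detectable margins and stable gaps improve the rate, but tracking needs neither.

## REFERENCES

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
- Anonymous. Deployment risk control for sequential prediction systems. Under review, 2027.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *JACM*, 1992.
- Y. J. Choe and A. Ramdas. Comparing sequential forecasters. *Operations Research*, 2024.
- A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. *ALT*, 2019.
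- J. Feng, S. Emerson, and N. Simon. Approval policies for modifications to machine learning-based software as a medical device: a study of bio-creep. *Biometrics*, 2021.
- A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young. Competitive paging algorithms. *Journal of Algorithms*, 1991.
- D. Foster and H. P. Young. Learning, hypothesis testing, and Nash equilibrium. *Games and Economic Behavior*, 2003.
- S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- Y. Guo. Evidence-gated research: statistically controlled model adoption in adaptive search. arXiv:2610.01751, 2026.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- H. Luo and R. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.
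- M. Nakamura, K. Ito, and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.
- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A The Gated Perturbed Leader: Proofs

### A.1 Preliminaries

Define the *lag* $d_t(j)=X_t(j)-Z_j-M_t\ge0$. Say that $j$ is *capped* at $t$ if $X_t(j)<X_{t-1}(j)+\ell_t(j)$. We use three facts.

- We have $X_{t-1}(j)\le m_{t-1}+3D\le m_t+3D$, so $0\le X_t(j)-X_{t-1}(j)\le\ell_t(j)$. Hence $M_t-M_{t-1}\in[0,1]$, $y_t\le1$, and lags move by at most 1 per round.
- Since $M_t\le m_t$, a capped pipeline has lag at least $2D\ge2h$. In particular, the leader is never capped.
- For $i=I_t$, we have $d_t(i)-d_{t-1}(i)\le y_t$, with equality unless $i$ is capped at $t$.

Write $M_t^{-i}=\min_{j\ne i}(X_t(j)-Z_j)$. Let $\mathbb P_i$ denote probability given the whole loss sequence and $(Z_j)_{j\ne i}$.

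**Lemma A.1.** *For $x\ge0$,*
$$\mathbb P_i(0<d_t(i)\le x)\le(e^{x/h}-1)\big(\mathbb P_i(J_t=i)+1/K\big).$$

*Proof.* We have $d_t(i)=(z-Z_i)_+$, where $z=X_t(i)-M_t^{-i}$ is fixed under $\mathbb P_i$. The function $\varphi(z)=\mathbb P(Z_i\ge z)+1/K$ equals $(1+1/K)e^{-z/h}$ on $[0,D]$ and is constant on either side. The probability in question is $\varphi(z-x)-\varphi(z)\le(e^{x/h}-1)\varphi(z)$. ∎

The factors $\mathbb P_i(J_t=i)+1/K$ have expectations summing to 2 over $i$. Two consequences follow. First, a leader displaced at $t$ has lag in $(0,1]$, so
$$\mathbb P(J_t\ne J_{t-1})\le2(e^{1/h}-1)\le4/h.\tag{2}$$
Second, $\sum_j\mathbb P(d_t(j)\le x)\le2e^{x/h}$, so
$$\mathbb E\sum_je^{-2d_t(j)/h}\le\int_0^\infty\frac2he^{-2x/h}\,2e^{x/h}\,dx=4.\tag{3}$$

A *spell* is a maximal run of trailing rounds. The round after a switch is not trailing. So each spell lies in one tenure, and switches occur only at the ends of spells.

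### A.2 Proof of Theorem 3.1(a)

Suppose the window $(s,t]$ triggers a switch from $i$ to $j=J_t$. Let $u$ be the last round in $(s,t]$ at which $j$ was capped, or $u=s$ if there is none. Then $u<t$, and the switch cites $(u,t]$.

Pipeline $j$ is uncapped on $(u,t]$ and leads at $t$, so its loss on that window is $M_t-M_u-d_u(j)$. Therefore
$$\Delta_{u,t}(i,j)=\sum_{u<r\le t}y_r+d_u(j).$$
If $u>s$, the window $(s,u]$ did not trigger, so its excess is below $h\le d_u(j)/2$. In both cases,
$$\Delta_{u,t}(I_{u+1},j)\ge\sqrt{\lambda(t-u)}+d_u(j)/2,\qquad t-u\le W.\tag{4}$$

Now fix $u,t,j$ with $t-u\le W$. Condition on $\mathcal F_u$ and the coins, which determine $I_{u+1}$ and $d_u(j)$. By (1), the probability that (4) holds while $\bar\Delta_{u,t}(I_{u+1},j)\le0$ is at most
$$\exp\Big(-\frac\lambda2-\frac{d_u(j)}2\sqrt{\lambda/W}\Big)\le e^{-\lambda/2}e^{-2d_u(j)/h}.$$
Here we used $\sqrt{\lambda/W}=\lambda/h\ge4/h$. Sum over $j$ using (3), then over the at most $T^2/2$ pairs $0\le u<t<T$. The total is at most $2T^2e^{-\lambda/2}=\alpha$. ∎

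### A.3 Proof of Theorem 3.1(b) and (c)

Consider a spell $(a,b]$ with incumbent $i$ and $a\ge1$. No switch followed round $a$, and round $a$ was not trailing. Hence $J_{a-1}=i\ne J_a$, and $d_a(i)\le1$. Every such spell thus follows its own leader change, and (2) proves (c).

For (b), fix the losses and stop at round $N$. No window triggers before the end of a spell. So every window in a spell satisfies
$$\sum_{s<r\le t}y_r\le\sqrt{\lambda(t-s)}+1\le2h\qquad\text{if }t-s\le W.\tag{5}$$
Call a spell *short* if it has fewer than $W$ rounds. We split $\sum_ty_t$ into five parts.

*1. Rounds that are not trailing.* If $I_t=J_{t-1}=J_t$, then $y_t=0$. Otherwise the leader changes and $y_t\le1$. The expected total is at most $4N/h\le\lambda N/h$.

*2. Spells of length $n\ge W$.* By (5), each has excess at most $2h\lceil n/W\rceil\le4\lambda n/h$. The total is at most $4\lambda N/h$.

*3. Short spells containing round 1 or round $N$.* These contribute at most $4h$.

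*4. Other short spells that end without a switch.* No window triggers, so $d_t(i)<1+h<2h$ throughout the spell, and $i$ is never capped. The excess therefore equals $d_b(i)-d_a(i)$. Round $b+1$ is not trailing, so $J_{b+1}=i\ne J_b$ and $d_b(i)\le1$. Charging the spell to this leader change gives an expected total of at most $\lambda N/h$.

*5. Other short spells that end with a switch.* Put $y_r^i=\ell_r(i)-(M_r^{-i}-M_{r-1}^{-i})$. Call a window $(s,t]$ an *$i$-alarm* if $t-s\le W$ and $\sum_{s<r\le t}y_r^i\ge\sqrt{\lambda(t-s)}$. Let $\rho_t(i)$ be the least length of an interval of rounds that contains both round $t$ and an $i$-alarm, or $\infty$ if there is none. **This quantity does not depend on $Z_i$.**

Take a spell $(a,b]$ of this kind, with incumbent $i$ and length $n<W$. On it, $y_r=y_r^i$. It contains an $i$-alarm, whereas $(a,b-1]$ contains none. So for each $t$ in the spell,
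$$\min(t-a+1,\ b-t+1)\le\rho_t(i)\le n.$$
At least $n/2$ of its rounds therefore have $n/4\le\rho_t(i)\le n$. At each of them, (5) gives
$$0<d_t(i)\le2+\sqrt{\lambda n}\le2\sqrt{\lambda n}\le4\sqrt{\lambda\rho_t(i)}.$$
The spell's excess is at most $2\sqrt{\lambda n}=(n/2)\cdot4\sqrt{\lambda/n}$. Spreading it over those rounds bounds all of part 5 by
$$\sum_{t\le N}\sum_i4\sqrt{\lambda/\rho_t(i)}\;\mathbf 1\Big\{\rho_t(i)\le W,\ \ 0<d_t(i)\le4\sqrt{\lambda\rho_t(i)}\Big\}.$$

Under $\mathbb P_i$, the number $x=4\sqrt{\lambda\rho_t(i)}$ is a constant. When $\rho_t(i)\le W$ we have $x\le4h$, so $e^{x/h}-1\le14x/h$. By Lemma A.1, the $(t,i)$ term has conditional expectation at most
$$224\,\frac\lambda h\big(\mathbb P_i(J_t=i)+1/K\big).$$
Part 5 therefore has expectation at most $448\lambda N/h$.

Adding the parts gives $\mathbb E\sum_ty_t\le4h+454\lambda N/h$. The served loss is $\sum_ty_t+M_N-M_0$, and $M_N-M_0\le m_N+D$. Since $h\le D$, (b) follows. ∎

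## B Adapting to the Number of Switches: Proof of Theorem A(I)

Regret never exceeds $T$, so we need only consider $(S+1)\ln(K+1)\le T$. Let $\bar k$ be the least integer with $4^{\bar k}\ge T/\ln(K+1)$. For $0\le k\le\bar k$, let $h_k,D_k,m_t^k$ be the quantities of GPL with $W=4^k$. Put $\gamma_k=454\lambda/h_k$ and $\bar D=D_{\bar k}$.

*Step 1 (monotone scores).* Let $P^k(s,t)$ be the least loss on $(s,t]$ when each switch costs $3D_k$. Splitting and concatenating sequences gives
$$P^k(s,t)\le m_t^k-m_s^k\le P^k(s,t)+3D_k.$$
Also $P^k\le P^{k+1}$. So $A_t^k=m_t^{k+1}-m_t^k$ satisfies $A_t^k\ge A_s^k-3D_k$ for $s\le t$. Define
$$\tilde m_t^k=m_t^0+\sum_{j<k}\max_{0\le s\le t}A_s^j.$$
Then $0\le\tilde m_t^k-m_t^k\le3\sum_{j<k}D_j\le3D_k$. Both $\tilde m_t^k$ and $\tilde m_t^{k+1}-\tilde m_t^k$ are nondecreasing in $t$.

Let $k(t,z)$ be the least minimizer of $\tilde m_t^k+\gamma_kz$. It is nonincreasing in $t$. It is nondecreasing in $z$, because $\gamma_k$ decreases in $k$.

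*Step 2 (the controller).* Draw $\zeta$ uniformly from $[0,T]$, and put $k_t=k(t,t+\zeta)$. Serve round $t+1$ with GPL at scale $k_t$. Whenever the scale changes, restart GPL from the current incumbent with fresh perturbations.

The restart times and scales depend only on past losses and $\zeta$. So (3) holds for the run in force at each round, and the union bound of Appendix A.2 applies unchanged. The controller is $\alpha$-certified.

*Step 3 (loss).* Fix the losses and $\zeta$. The quantity $Y_t=\min_k\{\tilde m_t^k+\gamma_k(t+\zeta)\}$ is nonnegative and nondecreasing. On a run $(s,t]$ at scale $k$, we have $k_s=k_{t-1}=k$. Apply Theorem 3.1(b) to all but the last round of the run. Its expected loss is at most
$$1+m_{t-1}^k-m_s^k+\gamma_k(t-1-s)+5D_k\le Y_t-Y_s+9D_k.$$
The total expected loss is thus at most $Y_T+9\sum_{\text{runs}}D_k$.

*Step 4 (restarts).* Put $\phi_t(z)=D_{k(t,z)}$. By Step 1,
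$$(D_{k_{t+1}}-D_{k_t})_+\le\phi_t(t+1+\zeta)-\phi_t(t+\zeta).$$
Since $0\le\phi_t\le\bar D$, the right side has mean at most $\bar D/T$ over $\zeta$. So the sequence $D_{k_t}$ has expected upward variation at most $\bar D$, and expected total variation at most $3\bar D$. Distinct scales satisfy $D_{k'}\le2|D_{k'}-D_k|$. Hence $\mathbb E\sum_{\text{runs}}D_k\le7\bar D$.

Combining the steps, for every $k$,
$$\mathrm{Reg}_S\le3(S+1)D_k+2\gamma_kT+63\bar D.$$
Choose the least $k$ with $4^k\ge T/((S+1)\ln(K+1))$. Each term is then $O(\sqrt{\lambda(S+1)T\ln K})$. ∎

## C Lower Bounds: Construction and Proofs

### C.1 The halving process

Label $2^q$ pipelines, including pipeline 1, by strings in $\{0,1\}^q$. Divide time into $B$ *phases* of $n$ rounds, grouped into *segments* of $q$ phases. The last segment may be incomplete. At the start of each segment, exactly the labelled pipelines are *alive*.

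Fix $\varepsilon\le1/2$. Phase $b$ has a parameter $\theta_b\in\{-1,0,1\}$. Each of its rounds draws an independent $\xi_t\sim\mathrm{Bernoulli}(1/2+\theta_b\varepsilon)$. In the $r$-th phase of a segment, an alive pipeline loses $\xi_t$ if its $r$-th bit is 0, and $1-\xi_t$ otherwise. All other pipelines lose 1. After the phase, the half with the larger mean dies. If $\theta_b=0$, the half with bit 1 dies.

Each fixed $\theta$ defines a loss process, and means are computed given $\theta$. A pipeline is *optimal* in a round if it has the least mean. A segment's survivor is optimal throughout the segment. A phase is *lost* if the incumbent is non-optimal in all its rounds. A lost phase adds at least $\varepsilon n$ to the regret against the survivor, measured in means, and no round subtracts from it.

**Lemma C.1.** *Let the controller be weakly $\alpha$-certified, and put $\Gamma=e^{4n\varepsilon^2}$. Draw the $\theta_b$ independently, and suppose that either*

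*(i) they are uniform on $\{-1,0,1\}$ and $\Gamma\alpha\le B/100$, or*

*(ii) they are uniform on $\{-1,1\}$ and $\Gamma\alpha\le1/100$.*

*Then at least $B/140$ phases are lost in expectation. If $B\ge2$, the phases may follow any past that is independent of $\theta$.*

*Proof.* Let $i_b$ be the incumbent in the first round of phase $b$. Let $Q_b$ be the event that no baseless switch has yet occurred, that $i_b$ is alive, and that $i_b$ was optimal in all earlier rounds of its tenure. This event is determined before phase $b$.

With probability at least $1/3$, we have $\theta_{b-1}\ne0$ and $i_{b-1}$ is non-optimal. On this event, either phase $b-1$ is lost or an optimal pipeline begins a tenure during it. Removing that pipeline before phase $b$ would be baseless. If it is kept, it is alive in phase $b$. Hence, for $b\ge2$,
$$\mathbb P(Q_b)+\mathbb P(b-1\text{ is lost})\ge1/3-\alpha\ge5/24.\tag{6}$$

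Condition on the past and the coins. Let $a_{b,\theta}$ be the probability of a switch after some round of phase $b$ when $\theta_b=\theta$. On $Q_b\cap\{\theta_b=0\}$, the first such switch is the first baseless switch of the run.

In case (i), these events are disjoint over $b$, so $\sum_b\mathbb E[\mathbf 1_{Q_b}a_{b,0}]\le3\alpha$. In case (ii), apply the certificate to the process with $\theta_b$ replaced by 0. This bounds each term by $\alpha$. In both cases,
$$\Gamma\sum_b\mathbb E[\mathbf 1_{Q_b}a_{b,0}]\le3B/100.\tag{7}$$

Under $\theta_b=0$, the likelihood ratio of $\theta_b=\pm1$ has second moment $(1+4\varepsilon^2)^n\le\Gamma$. By Cauchy–Schwarz, $a_{b,\pm1}\le\sqrt{\Gamma a_{b,0}}\le1/4+\Gamma a_{b,0}$. With conditional probability at least $1/3$, $\theta_b$ takes the sign that makes $i_b$ non-optimal. Therefore
$$\mathbb P(b\text{ is lost})\ge\tfrac14\mathbb P(Q_b)-\tfrac13\Gamma\,\mathbb E[\mathbf 1_{Q_b}a_{b,0}].\tag{8}$$
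Sum over the pairs $(b-1,b)$ with $b$ even. For $B\ge2$, (6)–(8) give at least $\frac5{96}\lfloor B/2\rfloor-\frac B{100}\ge\frac B{140}$ lost phases. For $B=1$ with no past, $\mathbb P(Q_1)=1$, so (7) and (8) suffice. ∎

Below, a bound on the average over $\theta$ yields one process that attains it.

### C.2 Proof of Theorem A(II)

Take $q=\lfloor\log_2K\rfloor$, $B=\min\{T,(S+1)q\}$ and $n=\lfloor T/B\rfloor$. Leftover rounds have zero loss. The survivors form a comparator with at most $S$ switches.

If $B/\alpha\ge10^4$, put $\varepsilon=\min\{1/2,\sqrt{\ln(B/\alpha)/(8n)}\}$. Then $\Gamma\alpha\le\sqrt{B\alpha}\le B/100$. Lemma C.1(i) gives regret at least
$$\varepsilon nB/140\ge c\min\{T,\sqrt{BT\ln(B/\alpha)}\},$$
which implies the claim.

If $B/\alpha<10^4$, then $B$ and $1/\alpha$ are bounded, and it suffices to force regret $c\sqrt T$. Let pipeline 1 lose a fair coin $\xi_t$, and let all others lose $1-\xi_t$. Every controller has regret at least $\frac12\mathbb E|\sum_t(2\xi_t-1)|\ge c\sqrt T$. ∎

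### C.3 Proof of Theorem 3.2(b) and (c)

In each construction, extend the last regime to round $T$ by giving its best pipeline loss 0 and the others loss 1.

*The term $\lambda_0/G$.* Take $q=1$, $B=S+1$, $\varepsilon=G$, $n=\lfloor\lambda_0/(8G^2)\rfloor$ and $\theta_b=\pm1$. Each phase is a regime with gap at least $G$, and $\Gamma\alpha\le\sqrt\alpha\le1/100$. Lemma C.1(ii) gives regret at least $c(S+1)\lambda_0/G$. This proves (b) for bounded $K$.

*The term $\sqrt{\lambda_0}\ln K/G$.* Let $K$ be large. Put
$$K'=\lfloor\sqrt K\rfloor,\qquad q=\lfloor\log_2K'\rfloor,\qquad n=\lfloor1/(64G^2)\rfloor,\qquad\varepsilon=G\sqrt{\lambda_0}.$$
Use $S+1$ segments, with $\theta_b$ uniform on $\{-1,0,1\}$. Label pipelines by pairs $(x,v)\in\{0,1\}^q\times[K']$, and let unlabelled pipelines lose 1.

The loss of $(x,v)$ is the average of the halving loss of $x$ and a private independent coin. All private coins are fair except that of the segment's *champion* $(x^*,v^*)$, which has mean $1/2-2G$. Here $x^*$ is the surviving string and $v^*$ is uniform. Each segment is a regime with gap $G$.

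Fix a segment, and compare it with the version in which all its private coins are fair. Given $\theta$, the likelihood ratio of the mixture over $v^*$ is an average of $K'$ independent variables. Each has mean 1 and second moment $(1+16G^2)^{qn}\le e^{q/4}\le\sqrt{K'}$. So the two laws differ by at most $\frac12K'^{-1/4}$ in total variation.

In the fair version, the private coins carry no information and copies of a string have equal means. The proof of Lemma C.1(i) thus applies with $B=q$, since $\Gamma\alpha\le\alpha^{15/16}\le1/100$. Define lost phases by the incumbent's string. In the true process, their expected number is at least
$$q/140-\tfrac q2K'^{-1/4}\ge q/280.$$
Each costs at least $\varepsilon n/2$ against the champion. The segment therefore costs at least $c\sqrt{\lambda_0}\ln K/G$. Sum over segments and take the worse of the two constructions to obtain (b).

*Part (c).* Use $q,B,n$ from Appendix C.2, with $\varepsilon=1/2$ and $\theta_b=\pm1$. With probability at least $1/2$, a phase starts on a non-optimal incumbent. It then contains a switch or costs $n$. The expected number of switches is thus at least $B/2-T/(8n)\ge B/4$. ∎

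## D Gated Marking: Proof of Theorem 3.2(a)

### D.1 The controller

Say that $j$ *beats* $i$ on $(s,t]$ if $\Delta_{s,t}(i,j)\ge\sqrt{\Lambda(t-s)}$. Put $\kappa=2\ln(4K\Lambda^3)$.

The controller works in *episodes*. An episode that starts after round $e$ makes all pipelines *active* and draws a fresh uniform priority order. Its *grid windows* are $(e+pw,\,e+(p+1)w]$, where $w$ is a power of two and $p\le\Lambda^2$ is a nonnegative integer. At most $(\Lambda^2+1)(1+\log_2T)\le\Lambda^3$ of them lie within the horizon.

The *nominee* of a round is the active pipeline of highest priority at the start of that round. After round $t$:

1. Switch to the nominee if it beats the incumbent on a window $(s,t]$ inside the tenure, and cite that window.
2. Deactivate every pipeline that is beaten on a window inside the episode.
3. Deactivate every $i$ such that $\Delta_{s,t}(i,j)\ge\sqrt{\kappa(t-s)}$ for some $j$ and some grid window $(s,t]$.
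4. If no pipeline is active, start a new episode.

Episodes and active sets depend only on the losses.

Let $\mathcal E$ be the event that $|\Delta_{s,t}(i,j)-\bar\Delta_{s,t}(i,j)|<\sqrt{\Lambda(t-s)}$ for all $i,j$ and all $s<t$. By (1), it fails with probability at most $K^2T^2e^{-\Lambda/2}=\alpha/T$. On $\mathcal E$ no switch is false, so the controller is $\alpha$-certified. We measure regret in conditional means, which leaves its expectation unchanged. The complement of $\mathcal E$ contributes at most $\alpha$.

### D.2 Counting episodes and switches

Consider an episode whose first round lies in regime $m$. Given the past, $k_m$ is deactivated within that regime with probability at most
$$KT^2e^{-\Lambda/2}+K\Lambda^3e^{-\kappa/2}\le1/2.$$
If it is not, no further episode begins in the regime. So in expectation at most two episodes begin in each regime, and at most three meet it.

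Within an episode, list the pipelines from last deactivated to first. Whenever the $p$-th is active, so are the first $p$. It can therefore be nominated only if it has the top priority among them, which has probability $1/p$. Given the losses, the number $\nu$ of nominees has mean at most $H:=1+\ln K$. Each nomination causes at most one switch. This proves the bound on switches.

### D.3 Regret

An *overlap* is a nonempty intersection of an episode with a regime. A *piece* is a maximal subinterval of an overlap with one nominee.

**Lemma D.1.** *On $\mathcal E$, a piece of length $n$ in regime $m$ has regret at most $\min\{12\sqrt{\Lambda n},\,72\Lambda/G_m\}$.*

*Proof.* Let $j$ be the nominee. The piece splits into at most two parts: one with an incumbent $i\ne j$, followed by one with incumbent $j$.

Take a part $(s,t]$ of length $n'$. On $(s,t-1]$, pipeline $k_m$ does not beat $j$, and $j$ does not beat the incumbent. So each of the two corresponding sums of mean differences over the part is at most $2\sqrt{\Lambda n'}+1\le3\sqrt{\Lambda n'}$. The part's regret $R$ is thus at most $6\sqrt{\Lambda n'}$.

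If the incumbent is $k_m$, then $R=0$. Otherwise $R\ge G_mn'$, so $R^2\le36\Lambda R/G_m$. Add the two parts. ∎

Bill the last piece of each overlap directly by Lemma D.1. Call a round *contested* if at least two pipelines are active at its start. The contested rounds of an episode form an initial stretch, of length $\tau$. Every unbilled piece lies in this stretch and ends a nomination. By Cauchy–Schwarz, these pieces cost at most $12\sqrt{\Lambda\nu\tau}$. Averaging over priorities gives at most $12\sqrt{\Lambda H\tau}$.

For an overlap, let $a$ be the episode's age at its start and $n$ its number of contested rounds. Put $\delta=\sqrt{a+n}-\sqrt a$. These numbers sum to $\sqrt\tau$ over the episode. We claim that for an overlap in regime $m$,
$$\mathbb E[\delta\,\mathbf 1_{\mathcal E}\mid\text{past at the start of the overlap}]\le\min\{\sqrt{n_m},\ 5\sqrt\kappa/G_m\}.\tag{9}$$
The first bound follows from $\delta\le\sqrt n$. For the second, write $G=G_m>0$. On $\mathcal E$, pipeline $k_m$ beats all others on any window of the regime with at least $4\Lambda/G^2$ rounds. Hence $n\le5\Lambda/G^2$.

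*If $a\ge\Lambda^2/G^2$,* then $\delta\le n/(2\sqrt a)\le5/(2G)$.

*If $a<\Lambda^2/G^2$,* let $w$ be the power of two in $[4\kappa/G^2,\,8\kappa/G^2)$. The first grid window of length $w$ that starts at age $a$ or later has index $\lceil a/w\rceil\le\Lambda^2$. It ends before age $a+2w$.

If this window extends past the regime, then $n\le2w$. Otherwise, by (1), with conditional probability at least $1-Ke^{-\kappa/2}$ every $j\ne k_m$ has $\Delta(j,k_m)\ge Gw-\sqrt{\kappa w}\ge\sqrt{\kappa w}$ on it. Rule 3 then gives $n\le2w$. So the left side of (9) is at most
$$\sqrt{2w}+\frac{\sqrt{5\Lambda}}{4\Lambda^3G}\le\frac{5\sqrt\kappa}G.$$
This proves (9).

Overlaps start at stopping times, and each regime has at most three in expectation. The regime regret is therefore at most
$$\alpha+3\sum_m\Big[\min\Big\{12\sqrt{\Lambda n_m},\frac{72\Lambda}{G_m}\Big\}+12\sqrt{\Lambda H}\min\Big\{\sqrt{n_m},\frac{5\sqrt\kappa}{G_m}\Big\}\Big].$$
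Finally, $\sqrt{H\kappa}\le C(\ln K+\ln\Lambda)$ and $\sqrt\Lambda\ln\Lambda\le\Lambda$. ∎

**Remark D.2 (Stable gaps).** Suppose there is one regime, with gap $G$, and each pipeline's gap stays within a constant factor of a fixed level. On each block $(2^b,2^{b+1}]$, nominate the empirical best of the first $2^b$ rounds, and use rule 1.

On $\mathcal E$, the nominee's average past gap is below $\sqrt{\Lambda/2^b}$. By stability, its regret on the block is $O(\sqrt{\Lambda2^b})$. Waiting to adopt it adds at most $3\sqrt{\Lambda2^b}$. Once $2^b\ge\Lambda/G^2$, the nominee is always $k_1$, and all remaining rounds cost $O(\Lambda/G)$ as in Lemma D.1. The total is $O(\Lambda/G)$.

## E Failure Boundary: Proof of Theorem 3.3

Let $R$ be the controller's worst-case $\mathrm{Reg}_0$, and put $L=\lceil T^{2/3}\rceil$. Choose $v_t\in\{\pm1/2\}$ so that $x_t=\sum_{r\le t}v_r$ zigzags between peaks at $L$ and troughs at $-L$. Each full leg has $4L$ rounds. Pipelines 1 and 2 lose $\xi_t$ and $1-\xi_t$, with independent $\xi_t\sim\mathrm{Bernoulli}((1+v_t)/2)$.

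*Step 1 (every completed tenure has a deficit).* The *deficit* of a tenure $(s,t]$ of $i$ is $\bar\Delta_{s,t}(i,3-i)$. Fix $i,s,t$ for which it is at most $\sqrt n/4$, where $n=t-s$. Shift each $v_r$ on this window by $1/(4\sqrt n)$ in favour of $i$.

Under the shifted law, a switch that ends exactly this tenure is false, so it has probability at most $\alpha$. The shifted values lie in $[-3/4,3/4]$. Hence the likelihood ratio of the original law has second moment at most $(1+1/(7n))^n\le2$. By Cauchy–Schwarz, the switch has probability at most $2T^{-3}$ under the original law.

There are at most $T^2$ triples $(i,s,t)$. So on an event $\mathcal H$ of probability at least $1-2/T$, every completed tenure of length $n$ has deficit above $\sqrt n/4$.

*Step 2 (deficits are regret).* Let $U_t$ and $V_t$ be the total deficits of the tenures of pipelines 1 and 2 that ended before round $t$. The current tenure began at level $x=U_t-V_t$, which is at most $L$.

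At a peak $t$, the regret in means against pipeline 2 equals $U_t$ if $I_t=2$. If $I_t=1$, it equals $V_t+L\ge U_t$. Its expectation is at most $R$, because all later losses could be set to zero. The complement of $\mathcal H$ contributes at least $-1$. Therefore
$$\mathbb E[U_t\mathbf 1_{\mathcal H}]\le R+1,\qquad L\,\mathbb P(I_t=1,\ \mathcal H)\le R+1.$$
The symmetric bounds hold at troughs.

*Step 3 (deficits accumulate).* If $R+1>L/8$, we are done. Otherwise take four consecutive turning points. With probability at least $1/2-2/T$, the event $\mathcal H$ holds and the incumbent is 2 at both peaks and 1 at both troughs. The first and third legs then each contain a switch. The completed tenures between these switches cover the middle leg, so their deficits total at least $\sqrt{4L}/4$.

At least $cT/L$ disjoint groups of four turning points precede both the last peak and the last trough. Step 2 now gives $2(R+1)\ge cT/\sqrt L$, and hence $R\ge cT^{2/3}$. ∎
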